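\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\kk{\mathbf k}
\def\HH{\mathit{HH}}
\def\PHHZ{\mathcal{PHHZ}}
\def\BDB{\mathbb{BB}}
\def\zk{\mathcal Z_K}
\DeclareMathOperator{\wf}{wf}
\DeclareMathOperator{\Cyc}{Cyc}

\begin{document}

\title{The bigraded barcode of a circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the bigraded persistent double homology of every finite subset of a circle, in all bidegrees and at all scales, from the rotation numbers and periodic orbits of a family of circle maps. In the Gromov--Hausdorff limit we obtain the bigraded barcode of the circle itself. It has infinitely many bars, whose endpoints are rational approximations from above to the numbers $\frac l{2l+1}$.
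\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite pseudo-metric space with Vietoris--Rips filtration $\{R(X,t)\}_{t\ge0}$. The double homology $\HH_*(\zk)$ of a moment-angle complex, introduced in~\cite{LPSS}, turns this filtration into a bigraded persistence module $\PHHZ(X)$. Bahri, Limonchenko, Panov, Song and Stanley~\cite{BLPSS} proved that its barcode $\BDB(X)$ is stable with respect to the Gromov--Hausdorff distance.

Stability forces the barcodes of finer and finer samples of a circle to form a Cauchy sequence, and we ask what its limit is. The obvious model of a circle gives no hint. The double homology of an $n$-cycle has four generators. Two of them are already present for a pair of points, and the bidegrees of the other two go to infinity with~$n$. One might therefore expect that nothing of interest survives.

In fact infinitely many bars survive. Let the circle have length~$1$, and put $\alpha_l=\frac l{2l+1}$. Fix $q\ge1$ and let $l=\lfloor q/2\rfloor$. For each denominator $N$ take the least fraction $M/N$ which is greater than $\alpha_l$ if $q$ is odd, or at least $\alpha_l$ if $q$ is even. These fractions cut $(\alpha_l,\frac12)$ into infinitely many intervals. We show that each of them is a bar in two explicit bidegrees, and that these bars, together with $[0,\infty)$ and $[0,\frac12)$, form the whole limit barcode (Corollary~\ref{circle}). For $q=1$ the bars are $[\frac13,\frac12)$, $[\frac14,\frac13),\dots$, and for $q=2$ they are $[\frac37,\frac12)$, $[\frac25,\frac37)$, $[\frac5{13},\frac25),\dots$. By a theorem of Adamaszek and Adams~\cite{AA}, the $\alpha_l$ are the endpoints of the ordinary bars of the circle. Each of them thus becomes an accumulation point of bigraded bars.

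The limit comes from an exact formula for $\PHHZ(X)$, valid for every finite subset $X$ of the circle (Theorem~\ref{main}). Send each point of $X$ to the first point of $X$ lying more than $t$ ahead of it. The rotation number of this map determines the bidegrees, and the double homology groups are exterior powers of a vector space built from its periodic orbits. Although the definition of $\BDB(X)$ involves all subsets of $X$, the formula lists its bars and their multiplicities in polynomial time.

Double homology has been computed for cycles, clique complexes of chordal graphs and joins~\cite{LPSS}, and for wedge-decomposable complexes~\cite{SV}. Its possible ranks are studied in~\cite{Han,ZZ}, its behaviour for spheres and tight manifolds in~\cite{Val,KSV}, and its relation to \"uberhomology in~\cite{CCC}. As far as we know, it had not been determined for general powers of cycles, which are the graphs arising from regular polygons. On the ordinary side we rely on the theory of cyclic graphs and their dynamics developed in~\cite{Ad,AA,AAM,AAR}; see~\cite{ACW} for their ordinary barcodes.

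In Section~\ref{sec-prelim} we recall double homology and cyclic graphs, and introduce the counting functions which appear in the answer.

In Section~\ref{sec-wind} we study auxiliary complexes formed by the subsets of bounded winding fraction, and the maps between them.

In Section~\ref{sec-double} we express the double homology of a cyclic graph through these complexes (Theorem~\ref{graphs}). The main difficulty is the even-dimensional homology of full subcomplexes, which has unbounded rank and is not determined by the winding fraction.

In Section~\ref{sec-bar} we determine the persistence maps and pass to the limit.

\section{Preliminaries}\label{sec-prelim}

\subsection{Double homology}
Coefficients are taken in an arbitrary field $\kk$ unless stated otherwise. Let $V$ be a finite ordered set and $F$ a covariant functor from subsets of $V$ to vector spaces. The spaces $C^j(F)=\bigoplus_{|I|=j}F(I)$ form a cochain complex under the alternating sum of the maps $F(I)\to F(I\cup\{v\})$. We write $H^*(F)$ for its cohomology. The assignment $F\mapsto C^*(F)$ is exact.

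For a simplicial complex $K$ on $V$ and $p\ge-1$, put $\mathcal H_p(I)=\widetilde H_p(K_I)$, where $K_I$ is the full subcomplex on~$I$. The definition of \emph{double homology} in~\cite[\S3]{LPSS} reads
\begin{equation}\label{defHH}
  \HH_{p+1-j,\,2j}(\zk)=H^j(\mathcal H_p).
\end{equation}
The module $\PHHZ(X)$ is $t\mapsto\HH_*(\mathcal Z_{R(X,t)})$, where $R(X,t)$ consists of the subsets of diameter at most~$t$. We write $W_\infty$ for the bottleneck distance.

\begin{theorem}[{\cite[\S4.4]{BLPSS}}]\label{stab}
For finite pseudo-metric spaces $X$ and $Y$, the inequality $W_\infty(\BDB(X),\BDB(Y))\le2d_{GH}(X,Y)$ holds in each bidegree.
\end{theorem}

In~\cite{BLPSS} this is stated for the sum over all bidegrees. The proof gives the form above, since the doubling isomorphisms preserve the bigrading and the interleavings can be induced by inclusions of complexes on a common vertex set.

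A family $\mathcal U$ of subsets of $V$ is \emph{convex} if it contains every set lying between two of its members. It then defines a functor $\kk_{\mathcal U}$, equal to $\kk$ with identity maps on $\mathcal U$ and to zero elsewhere. For a simplicial complex $D$, possibly with ghost vertices, $H^j(\kk_D)=\widetilde H^{j-1}(D)$. Call $v\in V$ \emph{free} for a family if the family is closed under adding and removing~$v$. We use a standard device of discrete Morse theory, cf.~\cite[Chapter~11]{Koz}.

\begin{lemma}\label{fibres}
Let $\mu$ be a monotone map from a convex family $\mathcal U$ to a poset. Suppose that each nonempty fibre either has a free element or consists of one set of cardinality~$\nu$. Then $H^*(\kk_{\mathcal U})$ is concentrated in degree $\nu$, where it is free of rank equal to the number of fibres of the second kind. The same holds over~$\ZZ$.
\end{lemma}

\begin{proof}
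A linear extension of the image of $\mu$ filters $C^*(\kk_{\mathcal U})$, and the graded pieces are the complexes of the fibres. A fibre with a free element gives the cone of an isomorphism, which is acyclic.
\end{proof}

\subsection{Circle maps and cyclic graphs}
A \emph{circle map} of period $n$ is a nondecreasing map $f\colon\ZZ\to\ZZ$ with $f(x+n)=f(x)+n$. Its \emph{cycles} are its periodic orbits on $V=\ZZ/n$; they form a set $\Cyc(f)$. An integer is \emph{periodic} if its residue lies on a cycle. The \emph{rotation number} $\lim_u f^u(x)/(un)$ is independent of $x$ and rational. If it equals $M/N$ in lowest terms, then every cycle has $N$ elements and the periodic points are the fixed points of $f^N-Mn$.

\begin{lemma}\label{round}
Let $f$ have rotation number $M/N$ in lowest terms. Let $(y_i)_{i\in\ZZ}$ satisfy $y_{i+N}=y_i+Mn$ and $y_{i+1}\le f(y_i)$, and let $\bar y_i$ be the least periodic point with $\bar y_i\ge y_i$. Then $f^u(y_{i-u})=\bar y_i$ for large $u$, and $f(\bar y_i)=\bar y_{i+1}$. If $f'\ge f$ has the same period and rotation number, then no periodic point of $f'$ lies in $[y_i,\bar y_i)$. The same statements hold with the order reversed.
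\end{lemma}

\begin{proof}
The sequence $f^u(y_{i-u})$ is nondecreasing in $u$. For $u=vN$ it equals $G^v(y_i)$, where $G=f^N-Mn$. It cannot pass the fixed point $\bar y_i$ of $G$, so it stabilizes at a fixed point, which must be $\bar y_i$. Applying $f$ gives $f(\bar y_i)=\bar y_{i+1}$. If $z\ge y_i$ is periodic for $f'$, then $G(z)\le z$, and hence $\bar y_i\le z$.
\end{proof}

Suppose that $f\le f'$ have the same rotation number. By the lemma, \emph{rounding up} maps the periodic points of $f$ to those of $f'$, and \emph{rounding down} maps the periodic points of $f'$ to those of~$f$. Both maps intertwine $f$ and $f'$, and both are compatible with composition for $f\le f'\le f''$.

\begin{definition}
A \emph{cyclic system} is a circle map $h$ with $h(x)>x$ for all~$x$. We write $\rho(h)$ for its rotation number, $g(h)$ for its number of cycles, and $r(x)=h(x)-1$. The \emph{translation} $T_{n,d}$ is the system $x\mapsto x+d$ of period~$n$.

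For a nonempty set $I\subset V$ with preimage $\tilde I\subset\ZZ$, the \emph{winding fraction} $\wf(I)$ is the rotation number of the circle map
\[
  f_I(x)=\max\{y\in\tilde I\colon y<h(x)\},\qquad x\in\ZZ.
\]
We put $\wf(\varnothing)=-\infty$.
\end{definition}

Equivalently, $\wf(I)$ is the maximum of $M/N$ over all \emph{closed walks} in $I$, that is, sequences $y_0,\dots,y_N=y_0+Mn$ in $\tilde I$ with $N\ge1$ and $y_{i+1}<h(y_i)$. Both $f_I$ and $\wf(I)$ are nondecreasing in $I$ and in~$h$.

If $y$ is not in the image of $h$, then $h$ restricts to a cyclic system on the ordered set $\ZZ\setminus(y+n\ZZ)\cong\ZZ$. Repeating such deletions we reach the restriction of $h$ to its periodic points, called the \emph{core}. It is a translation $T_{n',d'}$ with $d'/n'=\rho(h)$ and $\gcd(n',d')=g(h)$.

If $r(r(x))<x+n$ for all $x$, then the arrows $x\to y$ with $x<y<h(x)$ define a \emph{cyclic graph} on $V$ in the sense of~\cite{AA}, and all cyclic graphs arise in this way. Let $K(h)$ be its clique complex. We call $h$ \emph{admissible} if this condition holds and $K(h)$ is not a simplex. In that case $\rho(h)\le\frac12$, because a missing edge gives $h(x)\le y$ and $h(y)\le x+n$ for some $x$ and~$y$.

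\begin{example}\label{ex-ht}
Let $S^1=\RR/\ZZ$ with the arc-length metric, and let $X\subset S^1$ have $n\ge2$ points and diameter~$\delta$. Enumerate its preimage in $\RR$ as $\dots<\xi_0<\xi_1<\cdots$, and let $h_t(x)$ be the least $y$ with $\xi_y>\xi_x+t$. For $0\le t<\delta$ the system $h_t$ is admissible and $K(h_t)=R(X,t)$.
\end{example}

A \emph{cyclic homomorphism} of cyclic graphs is a vertex map which weakly preserves the cyclic order, sends each arrow to an arrow or a vertex, and is nonconstant if its source has a directed cycle. Our winding fraction agrees with that of~\cite{AA}, see~\cite[\S4]{AAR}.

\begin{theorem}[{\cite[Theorem~4.4, Proposition~4.9]{AA}, \cite[Proposition~4.2]{AAR}}]\label{AAthm}
Let $K=K(h)$ and $I\ne\varnothing$. Then $0\le\wf(I)<\frac12$, and the following hold.
\begin{itemize}
\item[(a)] If $\alpha_l<\wf(I)<\alpha_{l+1}$, then $K_I\simeq S^{2l+1}$. A cyclic homomorphism between graphs with winding fractions in this interval induces a homotopy equivalence of clique complexes.
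\item[(b)] If $\wf(I)=\alpha_l$, then $K_I$ is homotopy equivalent to a wedge of $|\Cyc(f_I)|-1$ spheres of dimension~$2l$.
\end{itemize}
\end{theorem}

\subsection{Counting functions}
\begin{definition}\label{counts}
Let $q\ge0$ and $l=\lfloor q/2\rfloor$. For $N\ge1$ put
\[
  \tau_q(N)=\frac{\lceil N\alpha_l\rceil}N\quad(q\text{ even}),\qquad
  \tau_q(N)=\frac{\lfloor N\alpha_l\rfloor+1}N\quad(q\text{ odd}).
\]
These fractions tend to $\alpha_l$. For $\rho>\alpha_l$ define
\begin{gather*}
  c_q(\rho)=\#\{N\colon\tau_q(N)>\rho\},\qquad w_q(\rho)=\#\{N\colon\tau_q(N)=\rho\},\\
  m_q(\rho)=\begin{cases}2c_q(\rho)+w_q(\rho)&\text{if $q$ is even};\\ 2c_q(\rho)+w_q(\rho)-1&\text{if $q$ is odd}.\end{cases}
\end{gather*}
\end{definition}

\begin{lemma}\label{arith}
Whenever the terms are defined, the following hold.
\begin{itemize}
\item[(a)] If $\rho<\rho'$, then $m_q(\rho)\ge m_q(\rho')$, with equality if and only if no $\tau_q(N)$ lies in $[\rho,\rho']$.
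\item[(b)] $w_q(\frac12)=q$ and $m_q(\frac12)=2q$.
\item[(c)] If $\rho<\frac12$, then $m_{q+1}(\rho)\ge m_q(\rho)+3$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $N$ contributes $2$, $1$ or $0$ to $2c_q+w_q$ according as $\tau_q(N)$ is greater than, equal to or less than $\rho$. This gives~(a).

For (b), one has $\tau_q(N)=\frac12$ exactly for $N=2,4,\dots,2q$, and $\tau_q(N)>\frac12$ exactly for odd $N\le q$.

For (c), note that $\tau_{q+1}\ge\tau_q$. If $q=2l$, the contributions of $N=2l+1$ and $N=4l+2$ both rise from $0$ to $2$ on passing from $q$ to $q+1$. If $q=2l+1$, the contribution of $N=4l+4$ rises from $0$ to $2$, since $\alpha_l<\frac{2l+1}{4l+4}<\alpha_{l+1}$. Including the parity correction, the gain is at least $3$ in each case.
\end{proof}

\section{Subsets of bounded winding fraction}\label{sec-wind}

For a cyclic system $h$, not necessarily admissible, and an irrational number $\alpha$, consider the simplicial complex
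\[
  D_\alpha(h)=\{I\subset V\colon\wf(I)<\alpha\}.
\]
For small $\alpha>0$ and $d\le n$, the complex $D_\alpha(T_{n,d})$ is a nerve of evenly spaced arcs, whose homotopy type was found in~\cite{AAFPP}.

\subsection{Morphisms}
A \emph{morphism} from $h$ to $h'$, of periods $n$ and $n'$, is a nondecreasing map $\psi\colon\ZZ\to\ZZ$ with $\psi(x+n)=\psi(x)+n'$ and $h'\psi\le\psi h$.

\begin{lemma}\label{morph}
A morphism induces a simplicial map $D_\alpha(h)\to D_\alpha(h')$. Furthermore:
\begin{itemize}
\item[(a)] morphisms $\psi\le\psi'$ with $h'\psi'\le\psi h$ induce homotopic maps;
\item[(b)] the inclusion of the core induces a homotopy equivalence, with a homotopy inverse induced by a morphism;
\item[(c)] if $h$ is a translation and $\psi$ is a morphism, then all $\psi_u=(h')^u\psi h^{-u}$, $u\ge0$, are morphisms, and they induce homotopic maps;
\item[(d)] if $\rho(h)>\rho(h')$, then there is a morphism from $h$ to $h'$, and any two induce homotopic maps.
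\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi,\psi'$ be as in (a), and let $(z_i)$ be a closed walk in $\psi(I)\cup\psi'(I)$ with $z_N=z_0+Mn'$. Choose $y_i\in\tilde I$ with $z_i\in\{\psi(y_i),\psi'(y_i)\}$ and $y_N=y_0+Mn$. Then
\[
  \psi(y_{i+1})\le z_{i+1}<h'\psi'(y_i)\le\psi h(y_i),
\]
so $(y_i)$ is a closed walk in $I$. Hence $\wf(\psi(I)\cup\psi'(I))\le\wf(I)$. The case $\psi=\psi'$ shows that morphisms induce simplicial maps, and the general case shows that the maps in (a) are contiguous.

For (b), let $y$ be outside the image of $h$. Let $\psi$ subtract $1$ from the points of $y+n\ZZ$ and fix all other points. It is a morphism retracting $h$ onto the system with $y$ deleted. Since $\psi h=h$, part (a) applies to $\psi$ and the identity.

Part (c) follows from (a), because $\psi_{u+1}\le\psi_u$ and $h'\psi_u=\psi_{u+1}h$.

For (d), we may assume by (b) that both systems are translations. Then $x\mapsto\lfloor xn'/n\rfloor$ is a morphism. Given morphisms $\psi$ and $\chi$, part (a) applies to consecutive terms of the sequence of morphisms $\max(\psi_u,\chi)$. As $\rho(h)>\rho(h')$, we have $\psi_u\to-\infty$. So $\max(\psi,\chi)$ and $\chi$ induce homotopic maps, and by symmetry so do $\max(\psi,\chi)$ and~$\psi$.
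\end{proof}

\subsection{Cohomology}
\begin{proposition}\label{cohD}
Let $\alpha<\rho=\rho(h)$ and $g=g(h)$. Let $c$ and $w$ be the numbers of integers $N\ge1$ with $\lceil N\alpha\rceil/N>\rho$ and $\lceil N\alpha\rceil/N=\rho$, respectively. Then $\widetilde H^*(D_\alpha(h);\ZZ)$ is free of rank $\binom{g-1}w$ and is concentrated in degree $2c+w-1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{morph}(b) we may take $h=T_{n,d}$. Write $n=gn_0$, $d=gd_0$ and $k=d-1$. We construct a map as in Lemma~\ref{fibres} with $\binom{g-1}w$ one-set fibres, each set having $2c+w$ elements.

\emph{Step 1: shortest paths.} Given $I$, form a directed graph on $V$ with an edge $y+1\to y$ of length $1/n$ for every $y$, and a \emph{jump} $x\to x+k$ of length $\alpha-k/n$ for every $x\in I$. A nontrivial closed path with $N$ jumps whose lift advances by $Mn$ has length $N\alpha-M\ne0$. All these lengths are positive exactly when $I\in D_\alpha(h)$. For such $I$ put
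\[
  \phi_I(y)=y/n+\operatorname{dist}(0,y),\qquad y\in\ZZ.
\]
The map $I\mapsto\phi_I$ reverses order. The function $\phi=\phi_I$ satisfies $\phi(0)=0$ and $\phi(y+n)=\phi(y)+1$, together with one inequality for each edge:
\[
  \phi(y)\le\phi(y+1),\qquad \phi(x+k)\le\phi(x)+\alpha\quad(x\in\tilde I).
\]
Conversely, a function $\phi$ with these properties forces $I\in D_\alpha(h)$. Call an edge \emph{tight} if its inequality is an equality. There are no closed paths of tight edges, so $\phi=\phi_I$ if and only if every nonzero vertex is the head of a tight edge. In this case no tight edge enters~$0$.

A nonempty fibre over $\phi$ therefore consists of all $I$ with
\[
  \{y-k\colon n\nmid y,\ \phi(y)<\phi(y+1)\}\subset\tilde I\subset\{x\colon\phi(x+k)\le\phi(x)+\alpha\}.
\]
It has a free element unless the two bounds coincide. Thus the one-set fibres correspond to the functions with $\phi(0)=0$, $\phi(y+n)=\phi(y)+1$ and
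\begin{equation}\label{crit}
  \phi(y-k)+\alpha\le\phi(y)\le\phi(y+1),
\end{equation}
where exactly one equality holds if $n\nmid y$, and neither holds if $n\mid y$. The cardinality of the set is the number of residues $y$ with equality on the left.

\emph{Step 2: interlacing.} Choose integers $a,a'$ with $a'n_0-ad_0=1$, and put $\theta=d_0-n_0\alpha>0$ and $\beta=a'-a\alpha$. Then
\begin{equation}\label{basis}
  1=n_0\beta-a\theta,\qquad\alpha=d_0\beta-a'\theta.
\end{equation}
In particular $\beta/\theta$ is irrational. The integers counted by $w$ are the $N=un_0$ with $u\theta<1$, so $w=\lfloor1/\theta\rfloor$.

Put $\Phi_y(i)=\phi(y+id)-i\alpha$ for $0\le y\le g$ and $i\in\ZZ$. Giving $\phi$ with $\phi(y+n)=\phi(y)+1$ is the same as giving sequences $\Phi_0,\dots,\Phi_g$ with
\[
  \Phi_y(i+n_0)=\Phi_y(i)+\theta,\qquad\Phi_g(i)=\Phi_0(i-a)+\beta.
\]
Condition~\eqref{crit} becomes
\begin{equation}\label{inter}
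  \Phi_{y+1}(i-1)\le\Phi_y(i)\le\Phi_{y+1}(i)\qquad(0\le y<g),
\end{equation}
with no equality if $y=0$ and $n_0\mid i$, and exactly one equality otherwise.

For a solution, each $\Phi_y$ is strictly increasing. Its image $S_y\subset\RR$ is $\theta$-periodic with $n_0$ points per period. For $0<y<g$ we have $S_y\subset S_{y+1}$, so these sets are equal and
\begin{equation}\label{shifts}
  \Phi_y(i)=\Phi_{y+1}(i-e_y)\quad\text{for all $i$, with }e_y\in\{0,1\}.
\end{equation}
Hence $S_1=S_g=S_0+\beta$. By~\eqref{inter} for $y=0$, subtracting $\beta$ from a point of $S_0\setminus\theta\ZZ$ gives a point of $S_0$. Since $\beta$ has infinite order modulo $\theta$, repeated subtraction must reach $\theta\ZZ$. Therefore
\begin{equation}\label{S0}
  S_0=\{0,\beta,\dots,(n_0-1)\beta\}+\theta\ZZ.
\end{equation}
Together with $\Phi_0(0)=0$, this determines $\Phi_0$ and $\Phi_g$.

\emph{Step 3: counting solutions.} Define $\Phi_0$ and $\Phi_g$ in this way, and let $\epsilon=1-w\theta\in(0,\theta)$. By~\eqref{basis}, the set $S_0+\beta$ is obtained from $S_0$ by replacing $\theta\ZZ$ with $\epsilon+\theta\ZZ$. Let $\Psi$ be its increasing enumeration with $\Psi(-1)<0<\Psi(0)$. Condition~\eqref{inter} for $y=i=0$ forces $\Phi_1=\Psi$. Conversely, $\Phi_1=\Psi$ satisfies all the conditions with $y=0$: for $0<i<n_0$ there is equality on the left if $\Phi_0(i)<\epsilon$, and on the right if $\Phi_0(i)>\epsilon$.

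Now $\Psi(i)=\Phi_g(i-e)$ for some integer $e$. Summing over $0\le i<n_0$ gives
\[
  \sum\Phi_g(i)=\sum\Phi_0(i)+1,\qquad
  \sum\Psi(i)=\sum\Phi_0(i)+\epsilon,\qquad
  \sum\Psi(i)=\sum\Phi_g(i)-e\theta,
\]
so $e=w$. Any choice in~\eqref{shifts} satisfies the conditions with $0<y<g$. Hence the solutions correspond to the vectors $(e_1,\dots,e_{g-1})\in\{0,1\}^{g-1}$ with sum $w$, and there are $\binom{g-1}w$ of them.

For each solution the number of left equalities is
\[
  wn_0+\#\bigl(S_0\cap(0,\epsilon)\bigr)=\#\bigl(S_0\cap(0,1)\bigr).
\]
By~\eqref{basis} and~\eqref{S0}, the set $S_0$ consists of the numbers $M-N\alpha$ with $0\le Mn_0-Nd_0<n_0$, that is, of the numbers $\lceil N\rho\rceil-N\alpha$ with $N\in\ZZ$. For $N\ge1$, the number with index $N$ lies in $(0,1)$ if and only if $N\rho\le\lceil N\alpha\rceil$. The number with index $-N$ does so if and only if $N\rho<\lceil N\alpha\rceil$. The total is $2c+w$.
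\end{proof}

\subsection{Change of rotation number}
We use localization for the group $\ZZ/p$, with $p$ prime. For a finite $\ZZ/p$-CW pair, restriction to the fixed pair is an isomorphism on Borel cohomology with $\mathbb F_p$ coefficients in all sufficiently high degrees~\cite[Chapter~III]{tD}.

\begin{proposition}\label{change}
Suppose that $\alpha<\rho(h)<\rho(h')$ and that no fraction $\lceil N\alpha\rceil/N$ lies in $[\rho(h),\rho(h')]$. Then every morphism from $h'$ to $h$ induces an isomorphism $\widetilde H^*(D_\alpha(h))\to\widetilde H^*(D_\alpha(h'))$.
\end{proposition}

\begin{proof}
By Proposition~\ref{cohD}, both complexes are integral cohomology spheres of the same dimension, possibly~$-1$. Let $p$ be the characteristic of $\kk$ if it is positive, and any prime otherwise. It suffices to treat coefficients in~$\mathbb F_p$.

First let $h=T_{n,d}$ and $h'=T_{n,d'}$ with $n=p^e$, and let the morphism be the identity of $\ZZ$. Write $D'\subset D\subset\Delta$ for the two complexes and the full simplex on~$V$. We argue by induction on $e$. If $e=0$, both complexes are $\{\varnothing\}$.

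If $e>0$, then $\ZZ/p\subset V$ acts by translations. Invariant subsets of $V$ correspond to subsets of $\ZZ/(n/p)$, and this correspondence multiplies winding fractions by~$p$. So the fixed sets of $D$ and $D'$ are $D_{p\alpha}(T_{n/p,d})$ and $D_{p\alpha}(T_{n/p,d'})$. They again satisfy the hypothesis, as one sees by taking $N$ divisible by~$p$. By induction and localization, the restriction
\[
  H^*_{\ZZ/p}(\Delta,D)\to H^*_{\ZZ/p}(\Delta,D')
\]
is nonzero in high degrees. The Borel spectral sequences of the two pairs are concentrated in the same single row. It follows that $H^*(\Delta,D)\to H^*(\Delta,D')$ is nonzero, and hence is an isomorphism.

In general, the fractions $\lceil N\alpha\rceil/N$ accumulate only at $\alpha$. So there are $n=p^e$ and $d,d'$ with
\[
  \alpha<d/n<\rho(h)<\rho(h')<d'/n
\]
such that $[d/n,d'/n]$ contains none of them. By Lemma~\ref{morph}(d), the given morphism fits into a sequence $T_{n,d'}\to h'\to h\to T_{n,d}$ whose composite induces the isomorphism just obtained. All four reduced cohomologies are one-dimensional, so each of the three maps is an isomorphism.
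\end{proof}

\section{Double homology of cyclic graphs}\label{sec-double}

In this section $h$ is admissible and $K=K(h)$. The word \emph{natural} refers to enlarging $h$ among admissible systems of the same period. Define functors $E_{-1}\supset E_0\supset E_1\supset\cdots$ by letting $E_{-1}$ be the constant functor $\kk$ and
\[
  E_{2l}=\kk_{\{I\colon\wf(I)\ge\alpha_l\}},\qquad
  E_{2l+1}=\kk_{\{I\colon\wf(I)>\alpha_l\}}\qquad(l\ge0).
\]
Put $A_q^j=H^{j+1}(E_q)$ for even $q$, and $A_q^j=H^{j+2}(E_q)$ for odd $q$. Then $A_{-1}=0$.

\begin{lemma}\label{Aq}
Let $q\ge0$, $l=\lfloor q/2\rfloor$, $\rho=\rho(h)$ and $g=g(h)$. If $\rho\le\alpha_l$, then $A_q=0$. Otherwise $A_q$ is concentrated in degree $m_q(\rho)$ and has dimension $\binom{g-1}{w_q(\rho)}$.
\end{lemma}

\begin{proof}
Take an irrational $\alpha$ sufficiently close to $\alpha_l$, below it if $q$ is even and above it if $q$ is odd. Then $E_{-1}/E_q=\kk_{D_\alpha(h)}$, which gives a natural isomorphism
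\begin{equation}\label{ED}
  H^{j+1}(E_q)\cong\widetilde H^{j-1}(D_\alpha(h)).
\end{equation}
All subsets of the core have winding fraction less than $\rho$. So if $\rho\le\alpha_l$, the complex of the core is a simplex. If $\rho>\alpha_l$, the numbers $c$ and $w$ of Proposition~\ref{cohD} are $c_q(\rho)$ and $w_q(\rho)$.
\end{proof}

\subsection{Homology of full subcomplexes}
Theorem~\ref{AAthm} gives the values of $\mathcal H_p$. We need to identify $\mathcal H_p$ as a functor.

\begin{proposition}\label{odd}
There are natural isomorphisms $\mathcal H_p\cong E_p/E_{p+1}$ for all odd $p\ge-1$.
\end{proposition}

\begin{proof}
For $p=-1$ both sides are $\kk_{\{\varnothing\}}$. For $p=2l+1$ we must choose compatible generators for all $(I,h)$ with $\alpha_l<\wf(I)<\alpha_{l+1}$. Fix $s<\alpha_{l+1}$ exceeding these finitely many winding fractions, and let $R$ be the complex of finite subsets of $S^1$ of diameter less than~$s$.

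Consider the nondecreasing maps $\phi\colon\tilde I\to\RR$ with $\phi(x+n)=\phi(x)+1$ and $\phi(y)-\phi(x)<s$ whenever $x<y<h(x)$. They form a convex set. It is nonempty, because the graph on $I$ has a cyclic homomorphism to a power of a cycle with the same winding fraction~\cite[Proposition~3.15]{AA}. Each $\phi$ defines a simplicial map $K_I\to R$. This is a homology isomorphism, by Theorem~\ref{AAthm}(a) applied to all finite subsets of $S^1$ containing its image. Nearby $\phi$ give contiguous maps, so the isomorphism $\mathcal H_p(I)\to\widetilde H_p(R)$ is independent of $\phi$. These isomorphisms are compatible, since $\phi$ restricts to any smaller pair $(I,h)$.
\end{proof}

Now fix $l\ge0$, and put $b=2l+1$ and $\Gamma=\ZZ/b$. Define a functor $Q$ by
\[
  Q(I)=\begin{cases}0&\text{if }\wf(I)<\alpha_l;\\
  \kk[\text{periodic points of $f_I$ in }V]&\text{if }\wf(I)=\alpha_l;\\
  \kk&\text{if }\wf(I)>\alpha_l.\end{cases}
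\]
Its maps are given by rounding up within the second case, by the sum of coefficients from the second case to the third, and by the identity within the third. The group $\Gamma$ acts through $f_I$ in the second case and trivially in the third. By Lemma~\ref{round}, this functor and the action are well defined and natural. Let $P=Q_\Gamma$ be the functor of coinvariants, so that $P(I)=\kk[\Cyc(f_I)]$ in the second case.

The cross-polytopal cycles in the next proof come from~\cite{AA} and~\cite[Proposition~4.4]{AAR}.

\begin{proposition}\label{even}
There is a natural exact sequence $0\to\mathcal H_{2l}\to P\to E_{2l}\to0$, in which the surjection is the sum of coefficients.
\end{proposition}

\begin{proof}
Only sets with $\wf(I)=\alpha_l$ need to be considered. Call a $2l$-simplex \emph{regular} if each of its vertices has $l$ outgoing arrows within it. Orient it by the cyclic order, which is possible as $b$ is odd. If $\dots<z_0<z_1<\cdots$ are the lifts of its vertices, then $y_i=z_{il}$ satisfies the hypothesis of Lemma~\ref{round} for $f_I$. So rounding up sends all its vertices to one cycle. Define
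\[
  \kappa\colon C_{2l}(K_I)\to\kk[\Cyc(f_I)]
\]
by sending a regular simplex to this cycle and all other simplices to zero. Enlarging $I$ or $h$ does not change the arrows within a simplex, so $\kappa$ is natural in both by Lemma~\ref{round}.

We claim that $\kappa$ vanishes on boundaries. If $l=0$, the two ends of an arrow round up to the same fixed point. Let $l\ge1$, and consider a simplex $\sigma\cup\{v\}$ with $\sigma$ regular and $z_0<v<z_1$. There are arrows from $z_{1-l},\dots,z_0$ to $v$ and from $v$ to $z_1,\dots,z_l$. According to the direction of the remaining arrow at $v$, either $z_0$ or $z_1$ has the same arrows as $v$ to and from all other vertices. Call this vertex $z$. A face containing both $z$ and $v$ is not regular, since their out-degrees differ by one. The two faces omitting $z$ or $v$ are regular and occur with opposite signs. They share a vertex, so they give the same cycle. This proves the claim.

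Let $O\ne O'$ be cycles of $f_I$, and number $O\cup O'$ cyclically by $\ZZ/2b$, with $0\in O$. Then $f_I$ acts by adding $2l$, so $O$ consists of the even vertices and $K_{O\cup O'}$ is the boundary of a cross-polytope with opposite vertices $i$ and $i+b$. A regular simplex in it has $z_{u+l}\le z_u+2l$ in this numbering. Summing over $u$ forces equality, so the simplex is $O$ or $O'$. Hence $\kappa$ sends the fundamental cycle $\bigwedge_{u=0}^{b-1}([2u]-[2u+b])$ to $O+(-1)^bO'=O-O'$.

These differences span the kernel of the sum of coefficients. By Theorem~\ref{AAthm}(b), this kernel has the same dimension as $\mathcal H_{2l}(I)$, so $\kappa$ maps $\mathcal H_{2l}(I)$ isomorphically onto it.
\end{proof}

\subsection{The functor of cycles}
\begin{proposition}\label{cycles}
There are natural isomorphisms $H^j(P)\cong H^j(Q)\cong H^{j+2}(E_{2l+1})$.
\end{proposition}

\begin{proof}
Write $E=E_{2l+1}$. We first resolve $Q$ by acyclic functors, and then pass to coinvariants.

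\emph{Step 1: a resolution.} Give $\RR/n\ZZ$ the cell structure with vertex set $V$. For $I\ne\varnothing$ put $G_I=f_I^b-ln$. Let $L_I$ be the subcomplex with the vertices $x$ such that $G_I(x)\ge x$ and the edges $[x,x+1]$ such that $G_I(x)\ge x+1$. Put $L_\varnothing=\varnothing$. The complex $L_I$ grows with $I$ and $h$.

It is empty if $\wf(I)<\alpha_l$, and is the whole circle if $\wf(I)>\alpha_l$. If $\wf(I)=\alpha_l$, it is a disjoint union of arcs, possibly points, whose right endpoints are the periodic points of $f_I$. So there is a natural exact sequence of functors
\begin{equation}\label{resol}
  0\to E\to C_1(L_\bullet)\to C_0(L_\bullet)\to Q\to0.
\end{equation}

\emph{Step 2: acyclicity.} The two middle terms are direct sums of functors $\kk_{\mathcal U}$ with $\mathcal U=\{I\ne\varnothing\colon G_I(x)\ge x+e\}$, where $e\in\{0,1\}$. Apply Lemma~\ref{fibres} to the map
\[
  I\mapsto(y_1,\dots,y_b),\qquad y_i=f_I^i(x).
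\]
Fix a nonempty fibre, and extend $y_1,\dots,y_b$ by $y_{i+b}=y_i+ln$. Then $y_0\ge x$, so $y_i\le r(y_{i-1})$ for all $i$. Membership in the fibre depends only on the intersections of $\tilde I$ with the intervals $B_i=[y_i,r(y_{i-1})]$.

Since $r(y_{i+1})\le r(r(y_i))<y_i+n$, the interval $B_{i+2}-n$ lies strictly to the left of $B_i$. Thus the intervals $B_{2u}-un$, $u\in\ZZ$, are disjoint and move left as $u$ increases. Replacing $u$ by $u+b$ subtracts $n$ from the interval. As $b$ is odd, these intervals are precisely all translates of the $B_i$ by multiples of~$n$.

If they covered $\ZZ$, consecutive ones would be adjacent. Then $h(y_{i+1})=y_i+n$ for even $i$, and hence for all $i$ by periodicity. This would give $h^b(y_b)=y_b+(l+1)n$ and $\rho(h)=\frac{l+1}{2l+1}>\frac12$, which is impossible. So some residue avoids all the $B_i$, and it is free for the fibre. The middle terms of~\eqref{resol} are therefore acyclic, and $H^j(Q)\cong H^{j+2}(E)$ naturally.

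\emph{Step 3: coinvariants.} The characteristic of $\kk$ may divide $b$, so we cannot average over $\Gamma$. By Lemma~\ref{Aq}, $H^*(E)$ is a space $Y$, possibly zero, in a single degree $\nu+1$. Then $H^*(Q)$ is $Y$ in degree $\nu-1$. Put $\bar Q=Q/E$ and $\bar P=P/E$. The cohomology of $\bar Q$ lies in degrees $\nu-1$ and $\nu$, and the maps
\[
  H^{\nu-1}(Q)\to H^{\nu-1}(\bar Q),\qquad H^\nu(\bar Q)\to H^{\nu+1}(E)
\]
are isomorphisms.

The complex $C^*(\bar Q)$ is bounded and consists of free $\kk\Gamma$-modules. These modules are both projective and injective, so the complex is the direct sum of a contractible one and one concentrated in degrees $\nu-1$ and $\nu$. The norm, which sends a cycle to the sum of its points, identifies $C^*(\bar P)=C^*(\bar Q)_\Gamma$ with $C^*(\bar Q)^\Gamma$. Consequently
\[
  H^\nu(\bar P)=H^\nu(\bar Q)_\Gamma,\qquad H^{\nu-1}(\bar P)\cong H^{\nu-1}(\bar Q)^\Gamma,
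\]
and $\bar P$ has no other cohomology.

The isomorphism $H^\nu(\bar Q)\to Y$ factors through the quotient $H^\nu(\bar P)$, so the connecting map $H^\nu(\bar P)\to Y$ is an isomorphism. Hence $H^*(P)$ is concentrated in degree $\nu-1$, where it equals $H^{\nu-1}(\bar P)$. The Euler characteristics satisfy $b\,\chi(\bar P)=\chi(\bar Q)=0$. So $H^{\nu-1}(\bar P)$ has dimension $\dim Y$, and the norm maps it onto $H^{\nu-1}(\bar Q)$.

In every degree $j$, the natural maps $H^j(P)\to H^j(\bar P)\to H^j(\bar Q)$ and $H^j(Q)\to H^j(\bar Q)$ are thus injections with the same image. This gives the natural isomorphism $H^j(P)\cong H^j(Q)$.
\end{proof}

\subsection{The double homology groups}
\begin{theorem}\label{graphs}
Let $h$ be admissible, with rotation number $\rho$ and $g$ cycles. For all $p\ge-1$ there is a natural exact sequence
\begin{equation}\label{ses}
  0\to A_p^{j-2}\to\HH_{p+1-j,\,2j}(\mathcal Z_{K(h)})\to A_{p+1}^j\to0.
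\end{equation}
Consequently, $\HH_*(\mathcal Z_{K(h)})$ is the direct sum, over all $q\ge0$ with $\alpha_{\lfloor q/2\rfloor}<\rho$, of two spaces of dimension $\binom{g-1}{w_q(\rho)}$ in bidegrees
\[
  (q-m,\,2m)\quad\text{and}\quad(q-m-1,\,2m+4),\qquad m=m_q(\rho).
\]
\end{theorem}

\begin{proof}
Use Proposition~\ref{odd} for odd $p$, and Propositions~\ref{even} and~\ref{cycles} for even $p$. In both cases the long exact cohomology sequence reads
\[
  \cdots\to A_{p+1}^{j-1}\to A_p^{j-2}\to H^j(\mathcal H_p)\to A_{p+1}^j\to A_p^{j-1}\to\cdots.
\]
By Lemma~\ref{Aq}, a map $A_{p+1}^j\to A_p^{j-1}$ can be nonzero only if $m_{p+1}(\rho)=m_p(\rho)+1$. Parts (b) and (c) of Lemma~\ref{arith} exclude this. The result follows from~\eqref{defHH} and Lemma~\ref{Aq}.
\end{proof}

\begin{example}
For $n\ge2k+2$, the clique complex of the $k$th power of an $n$-cycle is $K(T_{n,k+1})$. Here $\rho=\frac{k+1}n$ and $g=\gcd(n,k+1)$.

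For $k=1$ only $q=0,1$ contribute, and $m_1(\rho)=n-2$. This gives the bidegrees $(0,0)$, $(-1,4)$, $(3-n,2n-4)$ and $(2-n,2n)$ of~\cite[Theorem~7.2]{LPSS}.

For $T_{3g,g}$ the total dimension is $2g$. So all positive even ranks, cf.~\cite{Han,ZZ}, already occur for regular polygons.

For $T_{5g,2g}$ the values $q=0,1,2,3$ give $m=0,3,10,18$, with dimensions $1$, $1$, $\binom{g-1}2$ and $\binom{g-1}3$.
\end{example}

\section{Barcodes}\label{sec-bar}

\subsection{The persistence maps}
Let $X\subset S^1$, $\delta$ and $h_t$ be as in Example~\ref{ex-ht}. The function $\rho(t)=\rho(h_t)$ is nondecreasing on $[0,\delta)$. Let $U_t$ be the space of functions $\Cyc(h_t)\to\kk$ modulo constants. If $t\le t'$ and $\rho(t)=\rho(t')$, rounding down gives a map $\Cyc(h_{t'})\to\Cyc(h_t)$, and hence a map $U_t\to U_{t'}$. So $U$ is a persistence module on each interval where $\rho$ is constant.

\begin{definition}
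For $q,m\ge0$ put
\[
  J_{q,m}=\{t\in[0,\delta)\colon\rho(t)>\alpha_{\lfloor q/2\rfloor},\ m_q(\rho(t))=m\}.
\]
By Lemma~\ref{arith}(a) this is an interval, possibly empty. On it, either $w_q(\rho(t))$ vanishes identically, or $\rho(t)$ is constant and $w=w_q(\rho(t))>0$. In the first case let $\mathcal A_{q,m}$ be the interval module of $J_{q,m}$. In the second case let it be the exterior power $\Lambda^wU$ on $J_{q,m}$, extended by zero.
\end{definition}

\begin{proposition}\label{pers}
The persistence module $t\mapsto A_q^m(h_t)$ on $[0,\delta)$ is isomorphic to $\mathcal A_{q,m}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{Aq} the module vanishes outside $J_{q,m}$. Both modules are finite sums of interval modules, so it suffices to compare the ranks of their maps for $t\le t'$ in $J_{q,m}$. Under~\eqref{ED}, the map in question is induced by the identity of $\ZZ$, viewed as a morphism from $h_{t'}$ to $h_t$.

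If $\rho(t)<\rho(t')$, then no $\tau_q(N)$ lies in $[\rho(t),\rho(t')]$. For $\alpha$ sufficiently close to $\alpha_{\lfloor q/2\rfloor}$, Proposition~\ref{change} shows that the map is an isomorphism of one-dimensional spaces.

Let $\rho(t)=\rho(t')$, put $w=w_q(\rho(t))$, and let $W$ and $W'$ be the cores of $h_t$ and $h_{t'}$. By Lemma~\ref{morph}(b),(c) and Lemma~\ref{round}, we may replace the morphism by the rounding down map $W'\to W$. Its image $W''$ is a translation with the same rotation number and, say, $e$ cycles. The surjection $W'\to W''$ has a section, taking the least point of each fibre. The inclusion $W''\to W$ has a retraction, given by rounding down. These maps commute with the translations, so they are morphisms. Hence the rank is $\dim\widetilde H^*(D_\alpha(W''))=\binom{e-1}w$. The map $U_t\to U_{t'}$ has rank $e-1$, so its $w$th exterior power has the same rank $\binom{e-1}w$.
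\end{proof}

When $\rho=\frac12$, both ends of~\eqref{ses} can be nonzero at the same scale. We resolve this extension using the product in double cohomology.

\begin{lemma}\label{half}
If $h$ is admissible and $\rho(h)=\frac12$, then $\HH^*(\mathcal Z_{K(h)})$ is the exterior algebra on its component of bidegree $(-1,4)$.
\end{lemma}

\begin{proof}
Write $K=K(h)$, and let $y$ be outside the image of $h$. The Hochster summands $\widetilde H^*(K_I)$ with $y\notin I$ form a differential subalgebra of $H^*(\zk)$, namely that of $K_{V\setminus\{y\}}$; see~\cite[Proposition~2.2, Theorem~4.4]{LPSS}. No $x$ has $r(x)=y-1$, so $y$ is adjacent to $y-1$ and to all other neighbours of $y-1$. Therefore $K_I\subset K_{I\cup\{y-1\}}$ is a homotopy equivalence whenever $y\in I$. As in the doubling argument of~\cite[\S4.2]{BLPSS}, the quotient by the subalgebra is acyclic.

We may thus replace $h$ by its core $T_{2g,g}$. Then $K$ is the boundary of a cross-polytope and $\zk=(S^3)^g$. The generators have bidegree $(-1,4)$, and the second differential vanishes for degree reasons.
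\end{proof}

\subsection{Finite subsets of the circle}
\begin{theorem}\label{main}
Let $X\subset S^1$ be a finite set of diameter $\delta>0$. Over any field there is an isomorphism of bigraded persistence modules on $[0,\delta)$
\[
  \PHHZ(X)\cong\bigoplus_{q,m\ge0}\Bigl((\mathcal A_{q,m})_{(q-m,\,2m)}\oplus(\mathcal A_{q,m})_{(q-m-1,\,2m+4)}\Bigr),
\]
where the outer subscripts denote bidegrees. For $t\ge\delta$ only the bar $[0,\infty)$ of bidegree $(0,0)$ remains.
\end{theorem}

\begin{proof}
The last assertion holds because $R(X,t)$ is a simplex for $t\ge\delta$. On $[0,\delta)$, Theorem~\ref{graphs} and Proposition~\ref{pers} give exact sequences
\[
  0\to\mathcal A_{p,j-2}\to\PHHZ_{p+1-j,\,2j}(X)\to\mathcal A_{p+1,j}\to0,
\]
where modules with a negative index are zero. We must show that they split. This is clear if every point of $J_{p,j-2}$ precedes every point of $J_{p+1,j}$.

Otherwise there are $t'\le t$ with $t'\in J_{p+1,j}$ and $t\in J_{p,j-2}$. By Lemma~\ref{arith},
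\[
  j=m_{p+1}(\rho(t'))\ge m_p(\rho(t'))+2\ge m_p(\rho(t))+2=j.
\]
Equality forces $\rho(t')=\frac12$ and $j=2p+2$. Let $J$ be the interval on which $\rho=\frac12$.

If $p=0$, the submodule is the constant module $\kk$ on $[0,\delta)$. At the last stage of the filtration before $\delta$, choose a linear retraction onto it. Composing with the persistence maps gives a retraction of persistence modules. In particular, $\PHHZ_{-1,4}(X)\cong\kk\oplus U$ on~$J$.

If $p\ge1$, all three modules are supported on $J$. Inclusions induce algebra homomorphisms in double cohomology, which is dual to double homology over a field. By Lemma~\ref{half}, the middle module is therefore
\[
  \Lambda^{p+1}(\kk\oplus U)\cong\Lambda^pU\oplus\Lambda^{p+1}U.
\]
This is $\mathcal A_{p,2p}\oplus\mathcal A_{p+1,2p+2}$ by Lemma~\ref{arith}(b).
\end{proof}

The proof uses only that the $h_t$ form a nondecreasing family of admissible systems. It therefore applies to any filtration by cyclic graphs on a fixed cyclically ordered vertex set, until the graph becomes complete.

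\subsection{The circle}
\begin{definition}
For $q\ge1$, let $s_{q,1}\ge s_{q,2}\ge\cdots$ be those of the numbers $\tau_q(N)$, $N\ge1$, which exceed $\alpha_{\lfloor q/2\rfloor}$, listed with multiplicity. The barcode $\BDB(S^1)$ consists of the following bars:
\begin{itemize}
\item[(1)] $[0,\infty)$ in bidegree $(0,0)$, and $[0,\frac12)$ in bidegree $(-1,4)$;
\item[(2)] for all $q,c\ge1$ with $s_{q,c+1}<s_{q,c}\le\frac12$, the bar $[s_{q,c+1},s_{q,c})$ in each of the bidegrees $(q-m,2m)$ and $(q-m-1,2m+4)$, where $m=2c$ for even $q$ and $m=2c-1$ for odd~$q$.
\end{itemize}
\end{definition}

Since $q-m$ is even, each bidegree carries at most one bar.

\begin{corollary}\label{circle}
For every finite pseudo-metric space $Y$, over any field and in each bidegree,
\[
  W_\infty\bigl(\BDB(Y),\BDB(S^1)\bigr)\le2d_{GH}(Y,S^1).
\]
In particular, $\BDB(S^1)$ is the limit of the bigraded barcodes of any sequence of finite spaces converging to the circle, uniformly in the bidegree.
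\end{corollary}

\begin{proof}
Let $X_n$ be a regular $n$-gon, with $n$ an odd prime. Then $\delta=\frac{n-1}{2n}$, and for $t<\delta$ the system $h_t$ has one cycle and rotation number $(\lfloor nt\rfloor+1)/n$. So $U_t=0$, and only the interval modules survive in Theorem~\ref{main}. For $q=0$ they give the bars $[0,\infty)$ and $[0,\delta)$. For $q\ge1$ they correspond to the bars $[s',s)$ in (2), each replaced in the same bidegree by
\[
  \{t\colon s'<\rho(t)<s\}=\Bigl[\frac{\lfloor ns'\rfloor}n,\frac{\lceil ns\rceil-1}n\Bigr).
\]
The endpoints move by at most $1/n$, and this interval is empty only if $s-s'\le1/n$. Hence $W_\infty(\BDB(X_n),\BDB(S^1))\le1/n$ in each bidegree. Apply Theorem~\ref{stab} to $Y$ and $X_n$, and let $n\to\infty$.
\end{proof}

\begin{example}
The three rightmost bars for $q=1,2,3$ are shown below with their bidegrees. Each has a second copy whose bidegree is shifted by $(-1,4)$.
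\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ll|ll|ll}
q=1&[\frac13,\frac12)&(-2,6)&[\frac14,\frac13)&(-4,10)&[\frac15,\frac14)&(-6,14)\\
q=2&[\frac37,\frac12)&(-4,12)&[\frac25,\frac37)&(-6,16)&[\frac5{13},\frac25)&(-10,24)\\
q=3&[\frac49,\frac12)&(-6,18)&[\frac37,\frac49)&(-8,22)&[\frac5{12},\frac37)&(-10,26)
\end{array}
\]
For fixed $q\ge1$ the intervals in (2) partition $(\alpha_{\lfloor q/2\rfloor},\frac12)$. A scale $t\in(\alpha_l,\alpha_{l+1})$, at which the Vietoris--Rips complex of the circle is homotopy equivalent to $S^{2l+1}$, therefore lies in exactly $4l+4$ bars of $\BDB(S^1)$.
\end{example}

\begin{thebibliography}{AAFPP}

\bibitem[Ad]{Ad} M.~Adamaszek, \emph{Clique complexes and graph powers}, Israel J. Math. \textbf{196} (2013), 295--319.

\bibitem[AA]{AA} M.~Adamaszek and H.~Adams, \emph{The Vietoris--Rips complexes of a circle}, Pacific J. Math. \textbf{290} (2017), 1--40.

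\bibitem[AAFPP]{AAFPP} M.~Adamaszek, H.~Adams, F.~Frick, C.~Peterson and C.~Previte-Johnson, \emph{Nerve complexes of circular arcs}, Discrete Comput. Geom. \textbf{56} (2016), 251--273.

\bibitem[AAM]{AAM} M.~Adamaszek, H.~Adams and F.~Motta, \emph{Random cyclic dynamical systems}, Adv. Appl. Math. \textbf{83} (2017), 1--23.

\bibitem[AAR]{AAR} M.~Adamaszek, H.~Adams and S.~Reddy, \emph{On Vietoris--Rips complexes of ellipses}, J. Topol. Anal. \textbf{11} (2019), 661--690.

\bibitem[ACW]{ACW} H.~Adams, E.~Coldren and S.~Willmot, \emph{The persistent homology of cyclic graphs}, arXiv:1812.03374.

\bibitem[BLPSS]{BLPSS} A.~Bahri, I.~Limonchenko, T.~Panov, J.~Song and D.~Stanley, \emph{A stability theorem for bigraded persistence barcodes}, Discrete Comput. Geom. (2025); arXiv:2303.14694.

\bibitem[CCC]{CCC} L.~Caputi, D.~Celoria and C.~Collari, \emph{Bridging between \"uberhomology and double homology}, arXiv:2406.18778.

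\bibitem[tD]{tD} T.~tom Dieck, \emph{Transformation Groups}, de Gruyter, Berlin, 1987.

\bibitem[Han]{Han} Y.~Han, \emph{A moment angle complex whose rank of double cohomology is~$6$}, Topology Appl. \textbf{326} (2023), 108421.

\bibitem[KSV]{KSV} D.~Kishimoto, D.~Stanley and C.~G.~Valenzuela Ruiz, \emph{Moment angle complexes and duality for tight manifolds}, arXiv:2604.16739.

\bibitem[Koz]{Koz} D.~Kozlov, \emph{Combinatorial Algebraic Topology}, Springer, Berlin, 2008.

\bibitem[LPSS]{LPSS} I.~Limonchenko, T.~Panov, J.~Song and D.~Stanley, \emph{Double cohomology of moment-angle complexes}, Adv. Math. \textbf{432} (2023), 109274.

\bibitem[SV]{SV} D.~Stanley and C.~G.~Valenzuela Ruiz, \emph{Double homology and wedge-decomposable simplicial complexes}, Topology Appl. \textbf{367} (2025), 109319.

\bibitem[Val]{Val} C.~G.~Valenzuela Ruiz, \emph{Sphere triangulations and their double homology}, arXiv:2405.00990.

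\bibitem[ZZ]{ZZ} Z.~Zhang and L.~Zhong, \emph{On the rank of the double cohomology of moment-angle complexes}, arXiv:2404.06763.

\end{thebibliography}

\end{document}
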